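# A Short Proof that Ray Potentials Have Linear-Size Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A ray potential assigns to a viewing ray an arbitrary cost, determined by the position and label of its first occupied voxel. Savinov, Ladický, Häne and Pollefeys showed that such a potential is graph-representable under the QPBO relaxation, with a number of edges linear in the length of the ray. Their proof expands the potential into products, corrects the signs recursively, builds a graph for each product and merges the graphs.

We obtain the result from one identity: a sum of non-negative terms whose minimum is read off in two cases. The identity holds for any number of labels, so expansion moves need no separate analysis. The graph has one auxiliary variable per voxel instead of two, and a suitable choice of weights gives exactly the original relaxation.

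## 1. Introduction

In this paper we revisit the reduction of ray potentials to graph cuts. In volumetric reconstruction, a pixel carries information about the first surface met by its ray and none about what lies behind it. The natural data term therefore couples all voxels of the ray, and it is in general not submodular. The main result of Savinov et al. [1] is that it can nevertheless be written as the minimum of a pairwise submodular function of the voxel variables, their complements and some auxiliary variables, using linearly many edges. They deduce that one graph cut finds part of an optimal 2-label solution, and that the same method applies to each $\alpha$-expansion move of a multi-label problem.

We prove these statements for arbitrary real costs. The idea is to carry one bit along the ray, switched on at the camera. An occupied voxel charges its cost if the bit is on. The bit may be switched off for free just after an occupied voxel, while switching it off in free space costs at least as much as any surface further along. The cheapest choice is then to pay for the first surface and switch off.

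### 1.1. Related Work

Markov Random Fields with ray potentials were studied by Liu and Cooper [3], among others. The graph construction of [1] first produces quadratically many edges. It then matches optimal assignments across the graphs of the different products and applies the merging theorem of [4].

The shortest earlier treatment we know is the sequel [2]. It introduces a visibility variable for each position and label, makes all costs non-positive by a backward recursion based on a conservation identity, and then bounds the variables from above. It is written for continuous optimization, but for two labels its inequalities can be turned into edges. Our bit has the meaning of the free-space visibility variable of [2]. We bound it from *below*, which removes the recursion, the conservation identity and the variables for occupied labels. More recently, Lee et al. [5] split a ray cost into two monotone parts, giving the convex closure of one and an upper bound on the other.

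General order reduction offers another route. Rosenberg's substitution [6] forces $c=ab$ by a large multiple of $ab-2ac-2bc+3c$. Applied recursively to prefix products and followed by complementation, it also leads to a graph of linear size. We do not force the auxiliary variables to equal products, and use only the part $(c-a)(c-b)$ of this penalty, whose sign is evident. That expression is not new: it underlies the asymmetric cubic reduction of Gallagher, Batra and Parikh [7], which the survey [8] lists for cubic terms only. Our contribution is to chain it along the ray and evaluate the whole chain at once, with no induction or rewriting of the costs.

The passage from a submodular representation to partial optimality is standard [9, 10], and we include the argument for completeness. Reducing a multi-label higher-order potential directly to pairwise form is done for pattern potentials in [11].

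## 2. The Ray Energy

Each voxel takes a label from a finite set $\mathcal L$ containing the free-space label $l_f$. The energy is

$$
E(\mathbf x)=\sum_{r\in\mathcal R}\psi_r(\mathbf x^r)+\sum_{(i,j)\in\mathcal E}\psi_p(x_i,x_j), \tag{1}
$$

with one potential $\psi_r$ per ray and arbitrary pairwise terms $\psi_p$.

Fix a ray and drop its index. Number its voxels $x_0,\dots,x_{N-1}$ starting at the camera, where $N\ge1$. Let $K$ be the first index with $x_K\ne l_f$, or $K=N$ if there is none. With the convention $x_N=l_f$, the ray potential is

$$
\psi(\mathbf x)=\phi(K,x_K). \tag{2}
$$

The costs $\phi$ are arbitrary real numbers. Adding a constant to all of them adds that constant to $\psi$, so we assume they are non-negative.

A quadratic polynomial in binary variables is *pairwise submodular* if every product of two distinct variables has a non-positive coefficient. The only outside fact we use is classical [12]. Such a polynomial $S$ satisfies

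$$
S(\mathbf p\wedge\mathbf q)+S(\mathbf p\vee\mathbf q)\le S(\mathbf p)+S(\mathbf q), \tag{3}
$$

and it is minimized by a minimum cut in a graph with one edge per product and at most one terminal edge per variable.

### 2.1. Ray Potentials with Two Labels

Let $x_i=1$ denote free space and $x_i=0$ an occupied voxel, and write $\psi(\mathbf x)=\phi_K$. The following is the main result of [1], stated there as equation (4) together with the linear bound on the number of edges.

**Theorem.** *There is a pairwise submodular polynomial $\psi_q(\mathbf x,\overline{\mathbf x},\mathbf z)$, with $N$ auxiliary binary variables $\mathbf z$ and at most $3N-2$ products, such that for every $\mathbf x$*

$$
\psi(\mathbf x)=\min_{\mathbf z}\psi_q(\mathbf x,\mathbf 1-\mathbf x,\mathbf z).
$$

*Proof.* Choose weights $m_i\ge\max_{j\ge i}\phi_j$; the single constant $\max_j\phi_j$ will do. Put $z_0=1$, let $\mathbf z=(z_1,\dots,z_N)$, and define

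$$
Q=\phi_Nz_N+\sum_{i=0}^{N-1}\Big(\phi_i\,z_i(1-x_i)+m_i\,(z_{i+1}-z_i)(z_{i+1}-x_i)\Big). \tag{4}
$$

Call the terms weighted by $m_i$ penalties. Every term is non-negative, since the two factors of a penalty are both $\ge0$ when $z_{i+1}=1$ and both $\le0$ when $z_{i+1}=0$.

- If $z_K=1$, the cost term at position $K$ equals $\phi_K$.
- If $z_K=0$, then $z_i=1$ and $z_{i+1}=0$ for some $i<K$. There $x_i=1$, so the penalty equals $m_i\ge\phi_K$.

Hence $Q\ge\phi_K$. Equality holds when $z_i=1$ exactly for $i\le K$. Indeed, only the cost term at $K$ survives, and each penalty vanishes, by its first factor if $i\ne K$ and by its second if $i=K$. Thus $\min_{\mathbf z}Q=\psi(\mathbf x)$.

When (4) is expanded, the only products that can have a positive coefficient are $(m_i-\phi_i)z_ix_i$. Replacing $x_i$ by $1-\overline x_i$ in these gives

$$
\psi_q=\phi_Nz_N+\sum_{i=0}^{N-1}\Big(m_iz_i-(m_i-\phi_i)\,z_i\overline x_i+m_i\,z_{i+1}(1-z_i-x_i)\Big). \tag{5}
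$$

Each $i$ contributes three products with non-positive coefficients, and two of those for $i=0$ are linear because $z_0=1$. ∎

It remains to pass to the symmetric QPBO form. Sum (5) over the rays, each with its own auxiliary variables. Add the pairwise terms of (1), writing every product $c\,x_ix_j$ with $c>0$ as $c\,x_i(1-\overline x_j)$. Call the result $H(\mathbf u,\mathbf z)$, where $\mathbf u=(\mathbf x,\overline{\mathbf x})$ and $\overline{\mathbf x}$ is now independent of $\mathbf x$. With $\mathbf u^*=(\mathbf 1-\overline{\mathbf x},\mathbf 1-\mathbf x)$, set

$$
S(\mathbf u,\mathbf z,\overline{\mathbf z})=\tfrac12\big(H(\mathbf u,\mathbf z)+H(\mathbf u^*,\mathbf 1-\overline{\mathbf z})\big),
\qquad G(\mathbf u)=\min_{\mathbf z,\overline{\mathbf z}}S. \tag{6}
$$

Complementing both variables of a product preserves its quadratic coefficient. So $S$ is pairwise submodular, and one graph cut, with $O(N)$ edges for each ray of length $N$, yields a minimizer of $G$.

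**Corollary (partial optimality).** *If $\mathbf u=(\mathbf x,\overline{\mathbf x})$ minimizes $G$, then some global minimizer of $E$ agrees with $\mathbf x$ at every voxel where $\overline x_i=1-x_i$.*

*Proof.* By (6), $\mathbf u^*$ also minimizes $G$. By the Theorem, $G(\mathbf y,\mathbf 1-\mathbf y)=E(\mathbf y)$ for every labelling $\mathbf y$.

Applying (3) to two points with optimally chosen auxiliary variables shows that $G$ satisfies (3) as well. Consequently, taking the meet or join of any point with a minimizer of $G$ cannot increase $G$. In particular, $\mathbf u\wedge\mathbf u^*$ and $\mathbf u\vee\mathbf u^*$ are minimizers.

Now let $\mathbf y$ minimize $E$, put $\mathbf w=(\mathbf y,\mathbf 1-\mathbf y)$, and let

$$
\mathbf w'=\big(\mathbf w\vee(\mathbf u\wedge\mathbf u^*)\big)\wedge(\mathbf u\vee\mathbf u^*).
$$

Then $G(\mathbf w')\le G(\mathbf w)$. At a voxel with $\overline x_i=1-x_i$, the points $\mathbf u$ and $\mathbf u^*$ agree, so $\mathbf w'$ equals $\mathbf u$ there. At any other voxel they are $(0,0)$ and $(1,1)$ in some order, so $\mathbf w'$ equals $\mathbf w$ there. Hence $\mathbf w'=(\mathbf y',\mathbf 1-\mathbf y')$ for a labelling $\mathbf y'$ with the required values, and $E(\mathbf y')\le E(\mathbf y)$. ∎

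### 2.2. Ray Potentials with Many Labels

The minimization of (4) did not use that there is only one occupied label. Let $f_i=1$ if $x_i=l_f$ and $f_i=0$ otherwise. Let $m_i$ be at least every cost $\phi(j,l)$ with $j\ge i$. The same two cases and the same optimal $\mathbf z$ give

$$
\psi(\mathbf x)=\min_{\mathbf z}\Big[\phi(N,l_f)z_N+\sum_{i=0}^{N-1}\Big(\phi(i,x_i)(1-f_i)\,z_i+m_i(z_{i+1}-z_i)(z_{i+1}-f_i)\Big)\Big], \tag{7}
$$

where $\phi(i,x_i)(1-f_i)$ is read as $0$ at a free voxel.

Consider any move in which a binary variable $t_i$ selects one of two candidate labels for voxel $i$. Every function of $x_i$ is then an affine function of $t_i$. The bracket in (7) becomes a quadratic polynomial with at most $3N-2$ products, of the forms $z_iz_{i+1}$, $t_iz_i$ and $t_iz_{i+1}$. The first kind has coefficient $-m_i\le0$. In each of the others, replace $t_i$ by $1-\overline t_i$ if the coefficient is positive.

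This proves the Theorem, and with it the Corollary, for the energy of the move as a function of $\mathbf t$. It covers the $\alpha$-expansion [13] of free space and of every occupied label, and also arbitrary fusion moves [14].

## 3. Implementation and Choice of Weights

The proof is complete, and the edge weights can be read from (5). Before symmetrization, the graph has $N$ auxiliary nodes and fewer than $3N$ non-terminal edges per ray, compared with $2N$ and about $4N$ in [1].

Two exact representations may differ when $\overline{\mathbf x}\ne\mathbf 1-\mathbf x$, and so give different relaxations. We now check that the smaller graph need not lose anything in this respect. For two labels, take

$$
m_i=\max_{j\ge i}\phi_j,\qquad a_i=m_i-m_{i+1},\qquad b_i=m_i-\phi_i,\qquad W=\sum_{i=0}^{N-1}(a_i+b_i).
$$

The numbers $a_i$, $b_i$ and $W$ are non-negative and do not change when a constant is added to the costs. Choose that constant so that every $\phi_i\ge W$.

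**Proposition.** *With these weights, for all binary $\mathbf x$ and $\overline{\mathbf x}$, complementary or not,*

$$
\min_{\mathbf z}\psi_q=m_0-\sum_{i=0}^{N-1}\Big(a_i\prod_{j\le i}x_j+b_i\,\overline x_i\prod_{j<i}x_j\Big). \tag{8}
$$

*Proof.* Using $m_N=\phi_N$, rearrange (5) as

$$
\psi_q=m_0-R(\mathbf z)+\sum_{i=0}^{N-1}m_i\,z_{i+1}(2-z_i-x_i),
\qquad R(\mathbf z)=\sum_{i=0}^{N-1}(a_iz_{i+1}+b_i\overline x_iz_i).
$$

The function $R$ is non-decreasing in $\mathbf z$ and takes values in $[0,W]$. Let $v_i=\prod_{j<i}x_j$. At $\mathbf z=\mathbf v$ we have $\psi_q=m_0-R(\mathbf v)$, the right side of (8).

If $z_{i+1}\le z_ix_i$ for all $i$, then $\mathbf z\le\mathbf v$, so $\psi_q\ge m_0-R(\mathbf v)$. Otherwise one of the non-negative terms $m_iz_{i+1}(2-z_i-x_i)$ is at least $W$, so $\psi_q\ge m_0\ge m_0-R(\mathbf v)$. ∎

Up to a constant, the graph of [1] is built to represent a sum of the form (8), with coefficients computed by its Algorithm 1. Working backwards from $b_N=0$, that algorithm forms $c=\phi_{i+1}-\phi_i+b_{i+1}$ and returns $a_i=\max(-c,0)$ and $b_i=\max(c,0)$. If $b_{i+1}=m_{i+1}-\phi_{i+1}$, then $c=m_{i+1}-\phi_i$. Since $m_i=\max(\phi_i,m_{i+1})$, the outputs are $m_i-m_{i+1}$ and $m_i-\phi_i$. By induction, its coefficients are ours. With the same treatment of the pairwise terms, the two relaxations $G$ therefore agree up to a constant and have the same minimizers.

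The relaxations used in [1] for expansion moves are recovered in the same way. As observed there, each such move turns (2) into a 2-label ray potential:

- When $l_f$ is expanded, the cost is determined by the first currently occupied voxel that keeps its label, and is $\phi(N,l_f)$ if there is none.
- When $l\ne l_f$ is expanded, it is determined by the first voxel at a position $\le K$ that selects $l$, and is unchanged if there is none.

The Proposition applies to both.

## 4. Conclusion

The linear-size graph representation of ray potentials follows from identity (4), for two labels and for every binary move of a multi-label problem. The construction halves the number of auxiliary variables and can reproduce the original relaxation exactly. It does not tighten that relaxation, which may leave many voxels undecided [2], and we have not measured its running time.
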